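# Exact Convergence Exponents of Online Game Control with Polynomial Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a strongly monotone game with Lipschitz gradients. The players run projected stochastic gradient ascent with steps $\eta_t$, and a manager enforces linear constraints by adding $\epsilon_t$ times the observed violation to a control input. Under Slater's condition, Chandak, Bistritz and Bambos bounded the mean square violation by $O(\eta_t+1/(t\epsilon_t))$, which is at best near-$O(t^{-1/4})$ for their step sizes. We determine how far this guarantee can be improved for the same algorithm. Let the steps decay polynomially with any exponents in $(0,1)$, and let the action sets be given by finitely many convex constraints with $\theta$-Hölder gradients, $0\le\theta<1$. We prove the bound $O(\eta_t+(t\epsilon_t)^{-2/(1-\theta)})$. For each $\theta\in(0,1)$, we construct one two-player game that attains this order for all such steps, with a suitable initial point and noise. Under the original assumptions, the supremum over step sizes of the worst-case exponent is therefore exactly $1/2$. For the mean square distance to the generalized Nash equilibrium, we show that it is exactly $1/4$.

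## I. Introduction

The operator of a large network can often measure the load on its resources while knowing nothing about its users. It can then adjust prices in proportion to the excess load while the users keep learning. Chandak, Bistritz and Bambos [1] showed that this rule, Online Game Control, steers an unknown strongly monotone game to a generalized Nash equilibrium (GNE) that meets the target loads.

Their mean square rate is near-$O(t^{-1/4})$. They attribute it to the projection onto the action sets, which makes the manager's iteration non-expansive instead of contractive. For general non-expansive iterations, the term $1/(t\epsilon_t)$ behind this rate is sharp [3]. It has not been clear whether any game is actually this slow.

We show that none is, and we construct games that attain the true rate. Under the assumptions of [1], the term $1/(t\epsilon_t)$ can be replaced by its square, but by no higher power. The best exponent is thus $1/2$ for the step sizes of [1]. It is $2/3$ over all polynomial step sizes for which the manager is slower than the players. The original exponent $1/4$ turns out to be exact for another quantity, the mean square distance to the GNE.

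The slowdown requires non-Lipschitz gradients in the constraints that define the action sets. For polytopes or ellipsoids, the mean square violation is $O(\eta_t)$, the level of the players' own noise. Hölder gradients give all the exponents in between.

### A. Related Work

The closest results are [1] and its extension to general non-expansive two time-scale iterations [2], both with exponent near $1/4$. Sarkar and Aggarwal [3] use planar rotations to show that $1/(t\epsilon_t)$ is sharp in that generality. They reach exponent near $1/2$ with a modified algorithm that needs derivative oracles. We keep the algorithm and the feedback of [1]. The rates in [4] concern polyhedral projections and assume a Lyapunov decrease condition for the slow dynamics.

Other updates have last-iterate guarantees in related settings. These include regularized payoff-based GNE learning [5], a primal-dual method for stochastic convex optimization [6], and a primal method with rate $O(1/t)$ for strongly monotone variational inequalities [7]. These results do not determine the rate of Online Game Control.

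Our proofs adapt several known ideas. Weighted primal-dual distances are standard [8]. Brézis [9] proved that the speed of a convex gradient flow decays like the inverse of time. Lemmas 5 and 6 give an analogue for discrete game dynamics without a potential, in the spirit of angle-bounded operators [10]. Error bounds for multipliers are classical for twice differentiable data [11], and Hölder error bounds are known to yield polynomial rates [12]. Restarting noiseless dynamics from the current iterate comes from the ODE method [13], and shrinking windows are used for last iterates in [14].

On the side of lower bounds, curved action sets are known to slow down optimistic gradient methods [15]. A noise floor of order $\eta_t$ is classical for linear iterations with separated time-scales [16].

### B. Outline and Notation

Section II gives the model and Section III states the results. Section IV proves the lemmas behind the upper bounds. Section V constructs the worst-case game, and Section VI concludes. The Appendix assembles the proofs of the theorems.

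Norms are Euclidean. We write $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$ and $N_{\mathcal X}(x)$ for its normal cone at $x$. The notation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Constants $C,c>0$ may change between lines. They may depend on the game, the step sizes, the noise bound and a bound on the initial control input, but never on time.

## II. Problem Formulation

We use the model of [1]. Player $n\in\{1,\dots,N\}$ picks $x_n$ from a convex compact set $\mathcal X_n\subset\mathbb R^d_+$ that contains $0$. Its utility is $r_n(x)-\langle\beta_n,x_n\rangle$, where $r_n$ is twice continuously differentiable. Let $\mathcal X=\prod_n\mathcal X_n$ and $F=(\nabla_{x_n}r_n)_n$.

**Assumption 1.** For some $\mu>0$, $\langle y-x,F(y)-F(x)\rangle\le-\mu\|y-x\|^2$ on $\mathcal X$.

**Assumption 2.** $F$ is $L$-Lipschitz on $\mathcal X$.

**Assumption 3.** The players observe $F(x_t)+M_{t+1}$. Given the past $\mathcal F_t$, the noise satisfies $\mathbb E[M_{t+1}\mid\mathcal F_t]=0$ and $\mathbb E[\|M_{t+1}\|^2\mid\mathcal F_t]\le M_c$.

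The manager wants $Ax=\ell^*$, where $A\in\mathbb R^{K\times Nd}$. It sets $\beta=A^\top\alpha$ for a control input $\alpha\in\mathbb R^K$. The Nash equilibrium $x^*(\alpha)$ is the unique $x\in\mathcal X$ with $F(x)-A^\top\alpha\in N_{\mathcal X}(x)$. The desirable inputs form the set $\mathcal N_{opt}=\{\alpha: Ax^*(\alpha)=\ell^*\}$.

## III. Game Control Algorithm

**Algorithm 1 (Online Game Control [1]).** From given $x_0\in\mathcal X$ and $\alpha_0\in\mathbb R^K$, iterate
$$x_{t+1}=\Pi_{\mathcal X}\big(x_t+\eta_t(F(x_t)+M_{t+1}-A^\top\alpha_t)\big),\qquad \alpha_{t+1}=\alpha_t+\epsilon_t(Ax_t-\ell^*).\tag{1}$$

### A. Performance Guarantees

**Assumption 4.** $\mathcal X=\{x:h_i(x)\le0\ \forall i\}$ for finitely many convex, continuously differentiable functions $h_i$. Some $x^\circ$ satisfies $Ax^\circ=\ell^*$ and $h_i(x^\circ)<0$ for all $i$. For some $\theta\in[0,1]$, the gradients $\nabla h_i$ are $\theta$-Hölder on bounded sets.

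The last requirement is empty for $\theta=0$, so that case is exactly the assumption of [1].

**Assumption 5.** $\eta_t=(t+T_1)^{-\eta}$ and $\epsilon_t=(t+T_2)^{-\epsilon}$, with $T_1,T_2>0$ and $\eta,\epsilon\in(0,1)$.

The analysis in [1] also needs $\eta>1/2$ and $2\epsilon>3\eta$.

The set $\mathcal N_{opt}$ is non-empty under Assumptions 1 and 4 [1, Lemma 3]. By strong monotonicity, all its points induce the same profile $\hat x$, which we call the GNE.

**Theorem 1.** Let Assumptions 1–5 hold with $\theta<1$. Then, for all large $t$,
$$\mathbb E\|Ax_t-\ell^*\|^2\lesssim\eta_t+(t\epsilon_t)^{-\frac{2}{1-\theta}},\qquad \mathbb E\|x_t-\hat x\|^2\lesssim\eta_t\log^2t+(t\epsilon_t)^{-\frac{1+\theta}{1-\theta}}.$$
If $\theta=1$, the terms in $t\epsilon_t$ can be dropped. If the zero-mean condition is weakened to $\|\mathbb E[M_{t+1}\mid\mathcal F_t]\|\le B$, the bounds hold with $\eta_t+B^2$ in place of $\eta_t$. The constants and the threshold on $t$ depend on the noise only through $M_c$.

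The second result shows that one game attains these rates for all step sizes.

**Theorem 2.** For each $\theta\in(0,1)$, there is a game with $N=2$, $d=3$ and $K=2$ that satisfies Assumptions 1, 2 and 4 and has the following property. For any step sizes as in Assumption 5, there are an initial point and a bounded noise satisfying Assumption 3 such that, for all large $t$,
$$\mathbb E\|Ax_t-\ell^*\|^2\gtrsim\eta_t+(t\epsilon_t)^{-\frac{2}{1-\theta}},\qquad \mathbb E\|x_t-\hat x\|^2\gtrsim\eta_t+(t\epsilon_t)^{-\frac{1+\theta}{1-\theta}},$$
and $\operatorname{dist}(\alpha_t,\mathcal N_{opt})\gtrsim(t\epsilon_t)^{-\theta/(1-\theta)}$. Here the constants may depend on the chosen initial point and noise.

**Remark 1.** Define the worst-case exponent of an error as the infimum, over admissible instances, of $\liminf_{t}(-\log(\text{error})/\log t)$. For $\theta\in[0,1)$, the worst-case exponents of the mean square violation and distance are
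$$\min\Big\{\eta,\ \frac{2(1-\epsilon)}{1-\theta}\Big\}\qquad\text{and}\qquad\min\Big\{\eta,\ \frac{(1+\theta)(1-\epsilon)}{1-\theta}\Big\}.$$
The case $\theta=0$ follows by letting $\theta\downarrow0$ in Theorem 2. For $\theta=1$, both exponents equal $\eta$ by Lemma 11. Taking suprema over step sizes gives:

| Step sizes | Violation, $\theta=0$ | Distance, $\theta=0$ | Violation, general $\theta$ |
|---|---|---|---|
| $\eta>1/2$ and $2\epsilon>3\eta$, as in [1] | $1/2$ | $1/4$ | $2/(4-\theta)$ |
| Slower manager, $\epsilon>\eta$ | $2/3$ | $1/2$ | $2/(3-\theta)$ |
| All $\eta,\epsilon\in(0,1)$ | $1$ | $1$ | $1$ |

The last bound in Theorem 2 also shows that the convergence of $\alpha_t$ proved in [1] has no positive exponent valid for all games.

## IV. Convergence Analysis

We first study the noiseless dynamics. The Appendix then compares Algorithm 1 with noiseless copies of itself, started at geometrically spaced times.

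Put $G=-F$. A *trajectory* is a solution of (1) from some starting time onward. It is *noiseless* if $M\equiv0$. Let $v_s=Ax_s-\ell^*$. After the starting time, let $u_s=(x_s-x_{s-1})/\eta_{s-1}$ and
$$z_s=M_s-G(x_{s-1})-A^\top\alpha_{s-1}-u_s\ \in N_{\mathcal X}(x_s).\tag{2}$$
We use the inequalities
$$\|x-y-\eta_s(G(x)-G(y))\|^2\le(1-2\mu\eta_s+L^2\eta_s^2)\|x-y\|^2,\tag{3}$$
$$-2\langle y_0,y_2-y_1\rangle\le\|y_1\|^2-\|y_2\|^2+2\|y_2-y_1\|^2+\|y_1-y_0\|^2.\tag{4}$$
The second is a rearrangement of $\|y_2-y_0\|^2\le2\|y_2-y_1\|^2+2\|y_1-y_0\|^2$. Consecutive step sizes have ratio $1+O(1/s)=1+o(\eta_s)$.

Fix a large horizon $t$, and write
$$m=\epsilon_t/\eta_t,\qquad\tau=t\epsilon_t.$$
The ratio $(1+m)/\tau$ tends to zero polynomially in $t$.

Lemmas 3 and 4 hold at all large times. In the rest of this section, times lie in $[t/\Lambda,2t]$, where the constant $\Lambda$ is chosen in Lemma 8. On this interval, $\eta_s\asymp\eta_t$ and $\epsilon_s\asymp\epsilon_t$. Constants may depend on $\Lambda$, except for $C_1,C_2,C_3$.

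### A. Two Monotone Quantities

Consider a trajectory and a second, noiseless trajectory, marked by bars. Let $\delta_s=x_s-\bar x_s$, $\gamma_s=\alpha_s-\bar\alpha_s$ and $b_s=\langle z_s-\bar z_s,\delta_s\rangle\ge0$. Define their distance $D_s$ by
$$D_s^2=\|\gamma_{s+1}\|^2+w_s\|\delta_s\|^2,\qquad w_s=\epsilon_s/\eta_{s-1}-2\|A\|^2\epsilon_s^2.$$
It is determined by the two states at time $s$, and vanishes if they agree. The first lemma bounds its growth.

**Lemma 3.** If the conditional mean of the noise is bounded by $B$, then for all large $s$,
$$\mathbb E[D_{s+1}^2+2\epsilon_{s+1}b_{s+1}\mid\mathcal F_s]\le D_s^2-\mu\epsilon_s\|\delta_s\|^2+C\epsilon_s(\eta_s+B^2).$$
The last term is absent if both trajectories are noiseless.

*Proof.* Let $y_s=\delta_s-\eta_s(G(x_s)-G(\bar x_s))$. By (2),
$$\delta_{s+1}=y_s+\eta_sM_{s+1}-\eta_sA^\top\gamma_s-\eta_s(z_{s+1}-\bar z_{s+1}).$$
Taking the inner product with $2\delta_{s+1}$ gives
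$$\|\delta_{s+1}\|^2+2\eta_sb_{s+1}\le\|y_s+\eta_sM_{s+1}\|^2-2\eta_s\langle\gamma_s,A\delta_{s+1}\rangle.$$
Multiply by $\epsilon_{s+1}/\eta_s$. Since $\epsilon_{s+1}A\delta_{s+1}=\gamma_{s+2}-\gamma_{s+1}$, inequality (4) yields
$$D_{s+1}^2+2\epsilon_{s+1}b_{s+1}\le\|\gamma_{s+1}\|^2+\frac{\epsilon_{s+1}}{\eta_s}\|y_s+\eta_sM_{s+1}\|^2+\|A\|^2\epsilon_s^2\|\delta_s\|^2.$$
By (3) and Young's inequality,
$$\mathbb E[\|y_s+\eta_sM_{s+1}\|^2\mid\mathcal F_s]\le(1-\tfrac32\mu\eta_s+L^2\eta_s^2)\|\delta_s\|^2+2\eta_sB^2/\mu+\eta_s^2M_c.$$
The claim follows because $\epsilon_{s+1}/\eta_s=w_s(1+o(\eta_s))$, $\epsilon_s^2=o(w_s\eta_s)$ and $w_s\eta_s/\epsilon_s\to1$. ∎

The violation need not decrease, but it does once the players' speed is included. Define the *residual* $R_s$ by
$$R_s^2=\|v_s\|^2+w_s'\|u_s\|^2,\qquad w'_s=\eta_{s-1}/\epsilon_{s-2}-2\|A\|^2\eta_{s-1}^2.$$

**Lemma 4.** On a noiseless trajectory, $R_{s+1}^2\le R_s^2-\mu\eta_sw_s'\|u_s\|^2$ for all large $s$ after the start.

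*Proof.* Substitute (2) into $\langle z_{s+1}-z_s,u_{s+1}\rangle\ge0$ to get
$$\|u_{s+1}\|^2\le\|u_s-G(x_s)+G(x_{s-1})\|^2-2\epsilon_{s-1}\langle v_{s-1},Au_{s+1}\rangle.$$
Multiply by $\eta_s/\epsilon_{s-1}$ and use $\eta_sAu_{s+1}=v_{s+1}-v_s$. By (3) and (4),
$$R_{s+1}^2\le\|v_s\|^2+\Big[\frac{\eta_s}{\epsilon_{s-1}}(1-2\mu\eta_{s-1}+L^2\eta_{s-1}^2)+\|A\|^2\eta_{s-1}^2\Big]\|u_s\|^2.$$
The bracket equals $w_s'(1-2\mu\eta_s+o(\eta_s))$. ∎

On $[t/\Lambda,2t]$ we have $w_s\asymp m$ and $w_s'\asymp1/m$, so $\|u_s\|\lesssim\sqrt m R_s$. Lemma 4 and the Cauchy–Schwarz inequality give
$$\eta_t\sum_{s=i}^{i+j-1}\|u_s\|^2\lesssim m(R_i^2-R_{i+j}^2),\qquad\sum_{s=i}^{i+j-1}\|x_s-x_{s-1}\|\lesssim\sqrt{j\epsilon_t(R_i^2-R_{i+j}^2)}.\tag{5}$$

### B. Beyond Non-expansiveness

Under a general non-expansive map, an iterate can circle for a long time at almost constant speed. The next lemma excludes this in games: the residual relaxes to the *net* speed of the control input. The proof uses the cyclic monotonicity of the normal cone.

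**Lemma 5.** There is $c_0\in(0,1)$ with the following property. On a noiseless trajectory, for every $i$ after the start and every integer $l\ge1/\eta_t$, some $i'\in[i+l-1,i+2l-2]$ satisfies
$$R_{i+2l}\le(1-c_0)R_i+c_0\frac{\|\alpha_{i'}-\alpha_i\|}{H},\qquad H=\sum_{s=i}^{i'-1}\epsilon_s.$$

*Proof.* Let $\Gamma=R_i^2-R_{i+2l}^2$, and choose $i'$ to minimize $\|u_{i'+1}\|$. Note that $H\asymp l\epsilon_t\ge m$. By (5), both $\|u_{i'+1}\|$ and the length of the path $x_i,\dots,x_{i'+1}$ are $O(\sqrt{H\Gamma})$. Also $\eta_t\sum_{s=i}^{i'+1}\|u_s\|^2\lesssim H\Gamma$.

We have $\langle z_{i'+1},x_{i'+1}-x_{i+1}\rangle\ge0$ and $\langle z_s,x_{s+1}-x_s\rangle\le0$. Therefore
$$\sum_{s=i+1}^{i'}\langle z_{i'+1}-z_s,\ x_{s+1}-x_s\rangle\ge0.$$
Substitute (2). The terms containing $u$ or $G$ total $O(H\Gamma)$ by the preceding bounds, so
$$\sum_{s=i+1}^{i'}\langle\alpha_{i'}-\alpha_{s-1},\ v_{s+1}-v_s\rangle\le CH\Gamma.$$
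Expand $\alpha_{i'}-\alpha_{s-1}$ using (1) and exchange the sums. This gives
$$\sum_{s=i}^{i'-1}\epsilon_s\langle v_s,v_{s+2}\rangle\le\langle\alpha_{i'}-\alpha_i,v_{i+1}\rangle+CH\Gamma.$$

Now $2\langle v_s,v_{s+2}\rangle=\|v_s\|^2+\|v_{s+2}\|^2-\|v_{s+2}-v_s\|^2$. On $[i,i+2l]$ we also have $\|v_s\|^2\ge R_i^2-\Gamma-w'_s\|u_s\|^2$. Hence the left side is at least
$$H(R_i^2-\Gamma)-C\eta_t\sum_{s=i}^{i'+1}\|u_s\|^2.$$
It follows that, for some $C\ge1$,
$$R_i^2\le R_i\|\alpha_{i'}-\alpha_i\|/H+C\Gamma.$$
Use $\Gamma\le2R_i(R_i-R_{i+2l})$ and divide by $2CR_i$. The case $R_i=0$ is trivial. ∎

We can now compare the residuals of nearby trajectories. The leading coefficient in the next lemma is exactly one, which lets us apply it $O(\log t)$ times without loss.

**Lemma 6.** Let two noiseless trajectories be defined at time $s$, the barred one having started earlier. Put $D=D_s$ and $\bar R=\bar R_s$. For $j\ge16/\eta_t$,
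$$R_{s+j}\le\bar R+\frac{CD}{j\epsilon_t}+Ce^{-cj\eta_t}\Big(\bar R+\frac D{\sqrt m}\Big).$$

*Proof.* By Lemmas 3 and 4, for $i>s$ we have $\|\gamma_i\|\le D$, $\|\delta_i\|\lesssim D/\sqrt m$ and $\bar R_i\le\bar R$.

*Step 1: a crude bound.* Put $\lambda=(1+m)^{-1/2}$ and $l=\lceil\lambda/\eta_t\rceil$. Since $\lambda/\eta_t\to\infty$, we have $l\eta_t\asymp\lambda$. Define
$$y=\bar x_{s+1},\qquad\varphi(x)=\langle\bar z_{s+1},y-x\rangle\ge0,\qquad\Delta=D/\sqrt m+\lambda\sqrt m\bar R.$$
For $s+1\le i\le s+1+2l$, we have $\|x_i-y\|\lesssim\Delta$. For such $i\ge s+2$, (2) gives $z_i=\bar z_{s+1}-u_i-f_i$, where
$$f_i=-\bar u_{s+1}+G(x_{i-1})-G(\bar x_s)+A^\top(\alpha_{i-1}-\bar\alpha_s).$$
Thus $\|f_i\|\lesssim\sqrt m\bar R+\Delta+D+\lambda m\bar R\lesssim\Delta/\lambda$.

The inequalities $\langle z_i,x_i-y\rangle\ge0$ and $\langle z_i,u_i\rangle\ge0$ imply
$$2\eta_{i-1}\varphi(x_i)\le\|x_{i-1}-y\|^2-\|x_i-y\|^2+2\eta_{i-1}\|f_i\|\|x_i-y\|,$$
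$$\eta_{i-1}\|u_i\|^2\le2\varphi(x_{i-1})-2\varphi(x_i)+\eta_{i-1}\|f_i\|^2.$$
Summing the first over $l$ turns gives a time at which $\varphi\lesssim\Delta^2/\lambda$. Summing the second over the $l$ turns after that time gives an $i$ with $\|u_i\|\lesssim\Delta/\lambda$. Since $\|v_i\|\lesssim\bar R+D/\sqrt m$, we obtain
$$R_i\lesssim\bar R+D/\sqrt m+D/m.\tag{6}$$
As $1+2l\le j/2$, Lemma 4 extends (6) to all $i\ge s+j/2$.

*Step 2: relaxation.* Let $k=\lfloor j\eta_t/16\rfloor$. Place $k$ consecutive blocks ending at $s+j$, where the $n$-th block from the end has $2\lceil1/\eta_t+j/(16n^2)\rceil$ turns. Their total length is at most $j/2$.

Apply Lemma 5 on each block, using $\|\alpha_{i'}-\alpha_i\|\le H\bar R+2D$. Across the $n$-th block,
$$R_{\rm end}-\bar R\le(1-c_0)(R_{\rm start}-\bar R)+Cn^2D/(j\epsilon_t).$$
Unroll this recursion, starting from (6). The series $\sum_n n^2(1-c_0)^{n-1}$ converges, $(1-c_0)^k\lesssim e^{-cj\eta_t}$, and $e^{-cj\eta_t}/m\lesssim1/(j\epsilon_t)$. This proves the claim. ∎

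### C. Finite Time Guarantees without Noise

The exponent $\theta$ enters through an error bound for the control input.

**Lemma 7.** Let $x\in\mathcal X$, $z\in N_{\mathcal X}(x)$ and $\alpha\in\mathbb R^K$. Put $e=z+G(x)+A^\top\alpha$ and $b=\langle z,x-\hat x\rangle\ge0$. Then, with the convention $b^0=1$,
$$\operatorname{dist}(\alpha,\mathcal N_{opt})\le C_1\big(\|e\|+\|x-\hat x\|+b+b^{\theta/(1+\theta)}\big).$$

*Proof.* By Slater's condition, $z=\sum_i\lambda_i\nabla h_i(x)$ with $\lambda_i\ge0$, where the sum is over the constraints active at $x$. For these, $\langle\nabla h_i(x),x-x^\circ\rangle\ge-h_i(x^\circ)>0$. Since $A\hat x=Ax^\circ$,
$$\sum_i\lambda_i\lesssim\langle z,x-x^\circ\rangle=b+\langle e-G(x),\hat x-x^\circ\rangle\lesssim1+\|e\|+b.$$

Let $b^{(i)}=\langle\nabla h_i(x),x-\hat x\rangle\ge-h_i(\hat x)$. We claim that
$$\operatorname{dist}(\nabla h_i(x),N_{\mathcal X}(\hat x))\lesssim(b^{(i)})^{\theta/(1+\theta)}.$$
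If $\theta=0$ or $h_i(\hat x)<0$, the right side is bounded below and the claim is immediate.

Otherwise $\nabla h_i(\hat x)\in N_{\mathcal X}(\hat x)$. The function $y\mapsto h_i(y)-\langle\nabla h_i(x),y-x\rangle$ is nonnegative. At $\hat x$ it has value $b^{(i)}$ and gradient $g=\nabla h_i(\hat x)-\nabla h_i(x)$. Let $L_h$ be a Hölder constant on the $\operatorname{diam}(\mathcal X)$-neighborhood of $\mathcal X$. Moving a distance $\rho=(\|g\|/(2L_h))^{1/\theta}\le\operatorname{diam}(\mathcal X)$ along $-g$ lowers the function by at least $\rho\|g\|/2$. Thus $\|g\|^{1+1/\theta}\lesssim b^{(i)}$, which proves the claim.

Since $b=\sum_i\lambda_ib^{(i)}$, the Hölder and Young inequalities give
$$\operatorname{dist}(z,N_{\mathcal X}(\hat x))\lesssim\Big(\sum_i\lambda_i\Big)^{1/(1+\theta)}b^{\theta/(1+\theta)}\lesssim\|e\|+b+b^{\theta/(1+\theta)}.$$
The cone $N_{\mathcal X}(\hat x)$ is polyhedral, and $\mathcal N_{opt}=\{\alpha:-G(\hat x)-A^\top\alpha\in N_{\mathcal X}(\hat x)\}$. Hoffman's theorem [17] bounds the distance to the solutions of a feasible system of linear inequalities by a constant times its violation. Hence
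$$\operatorname{dist}(\alpha,\mathcal N_{opt})\lesssim\operatorname{dist}(-G(\hat x)-A^\top\alpha,\ N_{\mathcal X}(\hat x)).$$
To finish, write $-G(\hat x)-A^\top\alpha=z-e+G(x)-G(\hat x)$. ∎

The next lemma gives the noiseless rate. It holds uniformly over all states that Algorithm 1 can reach, so we need no moment bound on $\alpha_t$. For $\theta<1$, define
$$a=\tau^{-1/(1-\theta)},\qquad C_2=1+\max_{x\in\mathcal X}\|Ax-\ell^*\|.$$

**Lemma 8.** Let $\theta<1$. There is $\Lambda$ such that the following holds for large $t$. If a noiseless trajectory starts at $s_0=\lceil t/\Lambda\rceil$ with $\|\alpha_{s_0}-\alpha_0\|\le C_2\sum_{s<s_0}\epsilon_s$, then
$$R_{\lceil t/2\rceil}\lesssim a,\qquad\|x_t-\hat x\|\lesssim\sqrt\tau\,a,\qquad\operatorname{dist}(\alpha_t,\mathcal N_{opt})\lesssim\tau a.$$

*Proof.* Each $\alpha^*\in\mathcal N_{opt}$ gives a constant trajectory $(\hat x,\alpha^*)$ with zero residual. Let $V_s$ be the distance to the nearest one, so that
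$$V_s^2=\operatorname{dist}(\alpha_{s+1},\mathcal N_{opt})^2+w_s\|x_s-\hat x\|^2.$$
By Lemma 3, $V_s$ is non-increasing, and
$$\sum_{i>s}\epsilon_i\big(\mu\|x_i-\hat x\|^2+\langle z_i,x_i-\hat x\rangle\big)\le V_s^2.\tag{7}$$

*Step 1: halving $V$.* Suppose $V_s\le\rho$. Wait $\lceil W(1+m)/\epsilon_t\rceil$ turns, where $W\ge16$. From then on, Lemma 6 gives $\|u_i\|\lesssim\sqrt mR_i\lesssim\rho/W$.

Next take a stretch of turns with $\sum\epsilon_i\in[H,H+1]$. At some $i$ in it, the bracket in (7) is at most $\rho^2/H$. Apply Lemma 7 to $(x_i,z_i,\alpha_{i+1})$. By (1) and (2), its error satisfies $\|e\|\lesssim\|u_i\|+\|x_i-\hat x\|$. Thus
$$V_i\le C_1\Big(\frac{\rho^2}H+\Big(\frac{\rho^2}H\Big)^{\frac\theta{1+\theta}}\Big)+C\rho\Big(\frac1W+\sqrt{\frac{1+m}H}\Big).$$

Take $H=W(1+m)+C_3(\rho+\rho^{1-1/\theta})$. The first term is at most $\rho/4$ for a constant $C_3$ that depends only on $C_1$ and $\theta$. The second is at most $\rho/4$ for a large constant $W$. When $\theta=0$, we omit $\rho^{1-1/\theta}$ here and below, and require $\rho\ge8C_1$ instead.

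Hence $V$ falls to $\rho/2$ within turns whose steps $\epsilon_i$ sum to at most
$$C(1+m)+C_3(\rho+\rho^{1-1/\theta}).$$

*Step 2: repeated halving.* Let $S=\sum_{s<t}\epsilon_s\asymp\tau$. For large $t$, we have $V_{s_0}\le\rho_0:=2C_2\Lambda^{\epsilon-1}S$. Halve the bound until it is below $C_4\tau a$. This takes $O(\log t)$ halvings. Summing the geometric series, the steps used total at most
$$C(1+m)\log t+2C_3\rho_0+\frac{C_3C_4^{1-1/\theta}}{1-2^{1-1/\theta}}\,\tau.$$
The first term is $o(S)$. Choose $\Lambda$ so that $\Lambda^{\epsilon-1}\le1/16$ and the second term is at most $S/32$. Choose $C_4\ge8C_1$ so that the third term, which is absent for $\theta=0$, is at most $S/32$.

The steps between $s_0$ and $t/4$ sum to $(4^{\epsilon-1}-\Lambda^{\epsilon-1}+o(1))S\ge S/8$. Therefore $V_{\lceil t/4\rceil}\lesssim\tau a$, which gives the third bound.

Lemma 6, applied from $\lceil t/4\rceil$ to $\lceil t/2\rceil$, now gives the first bound, since $e^{-ct\eta_t}$ decays faster than any power of $t$. Finally, (7) gives some $i\in[t/2,t]$ with $\|x_i-\hat x\|\lesssim\sqrt\tau a$, and (5) gives $\|x_t-x_i\|\lesssim\sqrt\tau a$. ∎

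## V. A Worst-Case Game

The game has two independent players with one constraint each. The first has exact gradients but responds weakly to the control input. The second has noisy gradients.

Fix $\theta\in(0,1)$ and let $p=1+1/\theta>2$. Let $\psi$ be the convex conjugate of
$$\Psi(q_1,q_2)=\tfrac12q_1^2+\tfrac1p|q_2|^p+\tfrac12\big(q_1+|q_2|^{p/2}\big)_+^2.$$
The function $\Psi$ is continuously differentiable, strictly convex and superlinear, with minimum $\Psi(0)=0$. Hence $\psi$ is finite and continuously differentiable, $\nabla\psi=(\nabla\Psi)^{-1}$, and $\psi\ge\psi(0)=0$.

The first two terms of $\Psi$ give $\langle\nabla\Psi(q)-\nabla\Psi(q'),q-q'\rangle\gtrsim\|q-q'\|^p$ on bounded sets. So $\nabla\psi$ is Hölder on bounded sets, with exponent $1/(p-1)=\theta$.

Write $x_1=(\xi,v,\zeta)$, and let $y$ be the first coordinate of $x_2$. The game is
$$\mathcal X_1=\{\psi(\xi,v)\le\zeta\le1-2|\xi|-2|v|\},\qquad r_1=-\zeta-\tfrac12\|x_1\|^2,$$
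$$\mathcal X_2=[-1,1]^3,\qquad r_2=-\tfrac12\|x_2\|^2.$$
The manager's constraints are $v=0$ and $y=0$.

Assumptions 1 and 2 hold with $\mu=L=1$. The upper bound on $\zeta$ amounts to four linear constraints, so Assumption 4 holds with $x^\circ=((0,0,\frac12),0)$. We have $\hat x=0$ and $\mathcal N_{opt}=\{0\}$.

The set $\mathcal X_1$ lies in a circular cone with apex $(0,0,1)\in\mathcal X_1$ and half-angle $\arctan(1/2)$. The orthant $\mathbb R^3_+$ contains a circular cone of half-angle $\arctan(1/\sqrt2)$. Thus rigid motions place both action sets in $\mathbb R^3_+$ with a vertex at $0$, as the model requires. Algorithm 1 commutes with these motions, so we keep the present coordinates.

### A. The Slow Player

In this subsection, $x$ and $\alpha\in\mathbb R$ refer to player 1 alone. A small input barely changes the load $v$, but it moves the coordinate $\xi$ much further.

**Lemma 9.** Let $x\in\mathcal X_1$, $z\in N_{\mathcal X_1}(x)$ and $e=z+x+(0,\alpha,1)$. Then $\|x-x^*(\alpha)\|\le\|e\|$. There is $C_5$ such that, for small $|\alpha|$:

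(a) if $\|e\|\le|\alpha|^{p/2}$, then $|v|\le C_5|\alpha|^{p-1}$;

(b) $\|x^*(\alpha)\|\gtrsim|\alpha|^{p/2}$.

*Proof.* Strong monotonicity gives $\|x-x^*(\alpha)\|\le\|e\|$ and $\|x^*(\alpha)\|\le|\alpha|$.

In (a), $x$ is therefore near $0$, so the linear constraints are inactive, and $z$ is near $(0,0,-1)$. Hence $z=\lambda(q_1,q_2,-1)$, with $\lambda$ near $1$ and $(\xi,v)=\nabla\Psi(q)$. The first two coordinates of $e$ read
$$(1+\lambda)q_1+(q_1+|q_2|^{p/2})_+=e_1,\qquad\lambda q_2+v=e_2-\alpha,$$
where
$$v=\operatorname{sgn}(q_2)\Big[|q_2|^{p-1}+\tfrac p2|q_2|^{p/2-1}(q_1+|q_2|^{p/2})_+\Big].$$
As $v$ and $q_2$ have the same sign, $|q_2|\lesssim|\alpha|$. The first equation then gives $|q_1|\lesssim|\alpha|^{p/2}$, and (a) follows.

For (b), take $e=0$. Then $q_1=-|q_2|^{p/2}/(2+\lambda)$ and $\xi=-\lambda q_1$. By (a), $v=o(|\alpha|)$, so $|q_2|\asymp|\alpha|$. ∎

The next lemma shows that the dynamics cannot outrun this weak response, even if the manager is faster than the player.

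**Lemma 10.** Let $x_0=x^*(\alpha_0)$, with $\alpha_0\ne0$ small enough for the given step sizes. Then $|\alpha_t|\gtrsim(t\epsilon_t)^{-\theta/(1-\theta)}$ for large $t$.

*Proof.* Fix $T$ beyond which Lemmas 3 and 4 apply and $\eta_s\le1$. Each update map is Lipschitz, and it moves the point $(x_0,\alpha_0)$ by $\epsilon_s|v_0|\lesssim|\alpha_0|^{p-1}$. Up to time $T+1$, the state therefore stays within $O(|\alpha_0|^{p-1})$ of $(x_0,\alpha_0)$. Hence $|\alpha_T|\asymp|\alpha_0|$, and
$$R_s\le C_6|\alpha_s|^{p-1}\tag{8}$$
holds at $s=T$, for some $C_6\ge2C_5$ independent of $\alpha_0$.

Let $\omega=\sup_{s\ge T}(1+\epsilon_s/\eta_s)|\alpha_s|^{p-2}$. Lemma 3 gives $|\alpha_s|\lesssim|\alpha_0|$. Since $p-2=(1-\theta)/\theta$, Lemma 8 gives $|\alpha_s|^{p-2}\lesssim1/(s\epsilon_s)$ for large $s$, uniformly in $|\alpha_0|\le1$. Together these imply $\omega\to0$ as $\alpha_0\to0$.

Assume (8) at some $s\ge T$. By (2), the error $e^{(s)}=z_s+x_s+(0,\alpha_s,1)$ satisfies
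$$\|e^{(s)}\|\lesssim\|u_s\|+|v_s|\lesssim\sqrt{1+\epsilon_s/\eta_s}\,R_s.\tag{9}$$
This is $O(\sqrt\omega\,|\alpha_s|^{p/2})$. For small $\omega$, Lemma 9(a) therefore gives $|v_s|\le C_5|\alpha_s|^{p-1}$. By Lemma 4 and (1),
$$R_{s+1}^2\le(1-\eta_s)R_s^2+\eta_sv_s^2\le(1-\tfrac34\eta_s)C_6^2|\alpha_s|^{2p-2},$$
$$|\alpha_{s+1}|\ge|\alpha_s|(1-C_5\epsilon_s|\alpha_s|^{p-2})\ge|\alpha_s|(1-C_5\omega\eta_s).$$
For small $\omega$, these imply (8) at $s+1$. So they hold for all $s\ge T$.

The second display now gives $|\alpha_{s+1}|^{2-p}\le|\alpha_s|^{2-p}+C\epsilon_s$. Summing yields $|\alpha_t|^{2-p}\lesssim t\epsilon_t$ for large $t$. ∎

### B. The Noisy Player

Player 2 starts at $0$, and so does its control input $\beta$. The first coordinate of its gradient has independent noise $M_s=\pm\kappa$, with equal probabilities. The noise floor persists for every ordering of the time-scales.

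**Lemma 11.** If $\kappa>0$ is small enough for the given step sizes, then $\mathbb Ey_t^2\gtrsim\kappa^2\eta_t$ for large $t$.

*Proof.* Treat each noise realization as a deterministic sequence, and apply Theorem 1 with $B=\kappa$ and $M_c=1$. For small $\kappa$, this gives $|y_s|<1$ after a deterministic time. The projection is then inactive, so
$$y_{s+1}=(1-\eta_s)y_s-\eta_s\beta_s+\eta_sM_{s+1},\qquad\beta_{s+1}=\beta_s+\epsilon_sy_s.$$

Let $l=\lceil1/\eta_t\rceil$, and let all sums run over $t-l\le s<t$. Starting from $(P_t,Q_t)=(1,0)$, define backwards
$$P_s=(1-\eta_s)P_{s+1}+\epsilon_sQ_{s+1},\qquad Q_s=Q_{s+1}-\eta_sP_{s+1}.$$
Then $y_t=P_{t-l}y_{t-l}+Q_{t-l}\beta_{t-l}+\sum\eta_sP_{s+1}M_{s+1}$. Hence $\mathbb Ey_t^2\ge\kappa^2\eta_tU$, where $U=\sum\eta_sP_{s+1}^2$. It remains to show $U\gtrsim1$, and we may assume $U\le1/8$.

Put $J_s=P_s^2+(\epsilon_s/\eta_s)Q_s^2$. With $(P,Q)=(P_{s+1},Q_{s+1})$, direct expansion gives
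$$J_s=P^2+(\epsilon_s/\eta_s)Q^2-2\eta_sP^2+(\eta_sP-\epsilon_sQ)^2+\eta_s\epsilon_sP^2,$$
$$P_sQ_s-PQ=\epsilon_sQ^2-\eta_s(1-\eta_s)P^2-\eta_s(1+\epsilon_s)PQ.$$
The first identity gives
$$(1-C/t)J_{s+1}-2\eta_sP_{s+1}^2\le J_s\le(1+C\eta_s)J_{s+1}.$$
As $l=o(t)$, we get $1/2\le J_s\le C$ throughout. Summing $\eta_sJ_{s+1}$ shows that $U+\sum\epsilon_sQ_{s+1}^2\gtrsim1$.

On the other hand, $|Q_s|\le\sum\eta_s|P_{s+1}|\lesssim\sqrt U$. Summing the second identity therefore gives $\sum\epsilon_sQ_{s+1}^2\lesssim\sqrt U+U$. The two estimates force $U\gtrsim1$. ∎

## VI. Conclusion

We determined the worst-case exponents of Online Game Control under Assumptions 1–5. For the step sizes of [1], the exponent of the mean square violation can be doubled to near $1/2$, and no further. A faster manager, or action sets defined by constraints with Lipschitz gradients, removes this barrier.

Two gaps remain below the level of exponents. The distance bounds differ by a factor $\log^2t$ in the noise term. For $\theta=0$, our examples come within every positive power of $t$ of the upper bound, but do not match it up to a constant. The lower bounds concern Algorithm 1 and do not restrict other managers.

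## Appendix: Proofs from Section III

### A. Proof for Theorem 1

The case $\theta=1$ follows by using a Hölder exponent close enough to $1$, so let $\theta<1$. Put $\sigma^2=\eta_t+B^2$ and $\|Z\|_{L_2}=(\mathbb E\|Z\|^2)^{1/2}$.

Let $j_0=2\lceil16/\eta_t+1/\epsilon_t\rceil$ and $j_k=2^kj_0$. Let $\bar k=O(\log t)$ be the largest $k$ with $j_k\le t/2$. For $k\le\bar k$, start a noiseless trajectory $x^k$ from the state of Algorithm 1 at time $t-j_k$. Start $x^{\bar k+1}$ in the same way at time $\lceil t/\Lambda\rceil$.

Let $R^k$ be the residual of trajectory $k$ at time $t-j_k/2$. Lemmas 4 and 8 give $R^{\bar k+1}\lesssim a$.

Let $D^k$ be the distance between trajectories $k$ and $k+1$ at time $t-j_k$. At that time, trajectory $k$ agrees with the algorithm, and trajectory $k+1$ has run for at most $4j_k$ turns. Lemma 3 therefore gives
$$\|D^k\|_{L_2}\lesssim\sigma\sqrt{j_k\epsilon_t}.\tag{10}$$

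*The violation.* Apply Lemma 6 with $s=t-j_k$ and $j=j_k/2$. Using (10), and decreasing $c$ to absorb a factor $\sqrt{j_k\eta_t}$, we get
$$\|R^k\|_{L_2}\le(1+Ce^{-cj_k\eta_t})\|R^{k+1}\|_{L_2}+C\sigma\big((j_k\epsilon_t)^{-1/2}+e^{-cj_k\eta_t}\big).$$
Since $j_k\eta_t\ge2^k$, the product of the leading factors is bounded. The additive terms decay geometrically in $k$. Thus
$$\|R^k\|_{L_2}\lesssim a+\sigma\big((j_k\epsilon_t)^{-1/2}+e^{-cj_k\eta_t}\big).\tag{11}$$
In particular, $\|R^0\|_{L_2}\lesssim a+\sigma$, because $j_0\epsilon_t\ge1$.

We next claim that $\|x_t-x_t^0\|_{L_2}\lesssim\sigma$. Between the algorithm and trajectory $0$, Lemma 3 gives $\mathbb ED_s^2\lesssim\sigma^2(1+m)$ on $[t-j_0,t]$. This proves the claim if $m\ge1$.

If $m<1$, it gives $\mathbb E\|\gamma_s\|^2\lesssim\sigma^2$. Non-expansiveness of the projection, (3) and Young's inequality then yield
$$\mathbb E\|\delta_{s+1}\|^2\le(1-\mu\eta_s)\mathbb E\|\delta_s\|^2+C\eta_s\sigma^2.$$
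Since $\delta_{t-j_0}=0$, the claim follows again.

Finally, $\|Ax_t-\ell^*\|\le R^0+\|A\|\|x_t-x_t^0\|$. Hence $\mathbb E\|Ax_t-\ell^*\|^2\lesssim\sigma^2+a^2$, which is the first bound.

*The distance.* We bound $Z_k=\|x_t^k-x_t^{k+1}\|_{L_2}$ in two ways. First, Lemma 3 and (10) give
$$Z_k\lesssim\|D^k\|_{L_2}/\sqrt m\lesssim\sigma\sqrt{j_k\eta_t}.$$

Second, summing Lemma 3 shows that, on each sample path, some $i\in[t-j_k/2,t]$ has $\|x_i^k-x_i^{k+1}\|\lesssim D^k/\sqrt{j_k\epsilon_t}$. By (5), the two trajectories move by $O(\sqrt{j_k\epsilon_t}\,(R^k+R^{k+1}))$ between $i$ and $t$. With (10) and (11), this gives
$$Z_k\lesssim\sigma+\sqrt{j_k\epsilon_t}\,\big(a+\sigma e^{-cj_k\eta_t}\big).$$

Use the first estimate when $cj_k\eta_t\le\log t$, and the second otherwise. Summing over $k$ gives $\sum_kZ_k\lesssim\sigma\log t+\sqrt\tau a$.

Lemma 8 gives $\|x_t^{\bar k+1}-\hat x\|\lesssim\sqrt\tau a$. By the triangle inequality,
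$$\mathbb E\|x_t-\hat x\|^2\lesssim\sigma^2\log^2t+\tau a^2,$$
and $\tau a^2=\tau^{-(1+\theta)/(1-\theta)}$. ∎

### B. Proof for Theorem 2

Take the game of Section V, with the initial point and noise of Lemmas 10 and 11. The two players evolve independently. By Lemma 11, player 2 contributes at least $c\eta_t$ to both mean square errors.

Now consider player 1. Lemmas 8 and 10 give $|\alpha_t|\asymp\tau a$, which proves the bound on the control input. It also gives $|\alpha_t|^{p/2}\asymp\sqrt\tau a$. By (9) and Lemmas 4 and 8,
$$\|e^{(t)}\|\lesssim\sqrt{1+m}\,a=o(\sqrt\tau a).$$
Lemma 9 therefore gives $\|x_t\|\gtrsim\sqrt\tau a$. This is the remaining term in the distance bound.

Since $(0,0,-1)\in N_{\mathcal X_1}(0)$, monotonicity of the normal cone gives $\langle z_t+(0,0,1),x_t\rangle\ge0$. Equivalently,
$$\|x_t\|^2\le\langle e^{(t)},x_t\rangle-\alpha_tv_t.$$
Hence $|v_t|\gtrsim\|x_t\|^2/|\alpha_t|\gtrsim a$ for large $t$. This is the remaining term in the violation bound. ∎
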